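# Optimal k-Means Deconvolves High-Dimensional Gaussian Noise, with an Application to Approximate Spectral Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to speed up spectral clustering is to apply it to $k$ centroids computed by k-means. The classical error bound for this method is of order $k^{-2/d}$ in dimension $d$, and is uninformative unless $k$ is exponential in $d$. We show that for noisy data $k^{-2/d}$ has a second meaning: it is the fraction of the noise variance that k-means removes. Our model is an arbitrary bounded signal in an unknown subspace of fixed dimension, plus isotropic Gaussian noise of any fixed variance $\sigma^2$ per coordinate. Let $k,d\to\infty$ with $k^{-2/d}\to\theta>0$, and let the sample size satisfy $n\gg kd\log^2 n$. We prove that the globally optimal centroids, projected on the signal subspace, are asymptotically distributed as the signal plus noise of variance $(1-\theta)\sigma^2$. When $\log k=o(d)$ they recover the noise-free distribution, and the centroid assigned to a point behaves as a posterior draw of its signal. In that regime, under nondegeneracy conditions, regularized spectral clustering of the centroids' principal coordinates reproduces the clustering of the noise-free data with at most twice the Bayes error. A final voting step attains the Bayes error.

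## 1 Introduction

Spectral clustering can find clusters of general shape, but it is expensive on large data sets. The KASP algorithm of Yan, Huang and Jordan [24] reduces the cost in three steps. It computes $k$ centroids by k-means, clusters the centroids, and gives each point the label of its centroid. Its authors asked how the amount of data reduction affects the clustering. Treating quantization as a small perturbation, they obtained a mis-clustering bound of order $k^{-2/d}$.

This bound does not describe the dimensions in which the method is used. In one experiment of [24], $d=166$ and $k\approx 825$, so that $k^{-2/d}\approx 0.92$. The same paper makes two observations that a perturbation bound cannot explain. Accuracy sometimes *improves* when the data are reduced. Also, the k-means cells have similar sizes, so the weights prescribed by the theory can be dropped.

In this paper we determine what optimal k-means does to noisy high-dimensional data. We observe $X=S+\sigma\xi\in\mathbb R^d$, where $\xi$ is standard Gaussian. The signal $S$ has an arbitrary compactly supported law $G$ on a subspace of fixed dimension. Let $k,d\to\infty$ with $k^{-2/d}\to\theta\in(0,1]$, and let $n\gg kd\log^2n$. We prove that the cells have asymptotically equal sizes, and that the unweighted distribution of the centroids, projected on the signal subspace, converges to

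$$G*\mathcal N\big(0,(1-\theta)\sigma^2I\big).$$

The case $\theta=1$ covers every $k\to\infty$ that is subexponential in $d$. It is the case in which the perturbation bound is weakest, and in it the limit is $G$ itself. Thus k-means solves a nonparametric deconvolution problem without being given the noise level, the subspace or its dimension. Moreover, nearest-centroid assignment samples from the posterior distribution of the signal.

For $\theta=1$ this yields the exact limiting error of KASP, measured against spectral clustering of the unobserved noise-free points. We assume eigengap and nondegeneracy conditions on $G$, and compute regularized affinities from the principal coordinates of the centroids. At every noise level the error is at most twice the smallest error that any method can achieve. Replacing the final lookup by a vote removes the factor two.

The mechanism is as follows. A centroid has a signal part and a noise part. In high dimension the noise parts act like independent Gumbel perturbations of the squared distances, and these turn the minimum in the k-means objective into a soft minimum. For the signal parts, the objective becomes the log-likelihood of a Gaussian mixture with variance $\theta\sigma^2$. The main work is to show that no arrangement of the noise parts does better than this. The comparison must be accurate to $o(1)$ in an objective of order $d$, since the entire contribution of the signal is of order one.

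Our results are asymptotic. They concern solutions whose k-means objective is within a small additive amount of the global minimum, and we do not claim that Lloyd's algorithm finds such solutions.

Section 2 reviews spectral clustering and Section 3 discusses related work. Section 4 gives the model and the algorithm. We prove the deconvolution theorem in Section 5 and apply it to samples and to KASP in Section 6. Section 7 concludes, and the Appendix proves the main technical lemma.

## 2 Spectral clustering

We use recursive normalized cuts [19] with the affinity

$$K(x,y)=\exp\left(-\frac{\|x-y\|^2}{2h^2}\right)+\tau,\qquad x,y\in\mathbb R^p,$$

where $h,\tau>0$ are fixed and arbitrary. The constant $\tau$ is a standard regularizer [1] that keeps degrees away from zero.

It is convenient to define the procedure for any probability measure $\nu$ on $\mathbb R^p$. Put $d_\nu(x)=\int K(x,y)\,\nu(dy)$ and consider the eigenproblem

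$$\int K(x,y)v(y)\,\nu(dy)=\lambda\, d_\nu(x)v(x),\qquad x\in\mathbb R^p. \tag{1}$$

Its eigenvalues are $1=\lambda_1>\lambda_2\ge\lambda_3\ge\dots\ge0$, with zeros appended if necessary. The second eigenfunction splits $\mathbb R^p$ into $\{v>0\}$ and $\{v\le0\}$. To obtain $m$ classes we repeat this step, each time splitting the part whose conditional law has the largest $\lambda_2$. The result is a labeling $\kappa_\nu:\mathbb R^p\to\{1,\dots,m\}$. If $\nu$ is uniform on a finite set, each split is the usual thresholding of the second eigenvector of the normalized Laplacian.

We call $\nu$ *regular* if, at each of the $m-1$ steps: 1) the part to be split is unique, 2) its conditional law has $\lambda_2>\lambda_3$, and 3) that law gives no mass to $\{v=0\}$.

## 3 Related Work

Perturbation bounds for spectral clustering were developed in [9, 24]. They are stated in terms of the second moment of the perturbation, which for our noise is $d\sigma^2$. Later guarantees for data reduction include those for graph coarsening [13] and coresets [10]; see [20] for a survey. These results compare the reduced problem with the problem on the observed data. Our comparison is with the noise-free data. For Gaussian mixtures with finitely many means, spectral methods are known to achieve optimal error rates [12], whereas our clusters may have any shape.

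In fixed dimension, optimal centroids for a density $f$ have limiting density proportional to $f^{d/(d+2)}$ [7, Theorem 7.5], which is flatter than $f$. When $k$ equals the number of mixture components, [14] gives evidence that optimal centroids are biased estimates of the means. In [2] the k-means objective is corrected by a deconvolution kernel built from a known noise law. We study the uncorrected objective.

The closest idea comes from denoising by compression. Donoho [6] and Weissman and Ordentlich [23] showed that a good lossy code for a long stationary sequence, tuned to the noise level, produces asymptotic posterior samples. The connection of rate-distortion theory and entropic transport with mixture likelihoods appears in [17, 16]. In [6, 23] the signal occupies every coordinate, so first-order optimality of the code is enough. In our model the signal is invisible at first order. Its contribution is also smaller than the logarithmic remainder in finite-blocklength expansions such as [11].

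Our proof uses the classical relation between Gumbel perturbations and the soft maximum [25]. For the matching upper bound we use a Gaussian product inequality of Milman, Nakamura and Tsuji, together with the tilting argument by which Mulgund [15] resolved the weak simplex conjecture. Hoehner and Kur [8] used Šidák's inequality to show that random partial coverings of the sphere are asymptotically optimal among antipodal families of $e^{o(\sqrt d)}$ equal caps. We need a bound of that kind without these two restrictions, and derive it in the Appendix.

## 4 Approximate spectral clustering of noisy data

### 4.1 The model

Let $U\subset\mathbb R^d$ be a $p$-dimensional subspace, identified with $\mathbb R^p$, and let $\Pi$ be the orthogonal projection on $U$. The data $X_1,\dots,X_n$ are independent copies of

$$X=S+\sigma\xi,\qquad S\sim G,\quad \xi\sim\mathcal N(0,I_d),$$

where $S\in U$ is independent of $\xi$. All limits are taken along a sequence of problems, under the following assumptions.

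- **(A1)** $p$, $\sigma>0$ and $G$ are fixed, and $\|S\|\le R$ for a fixed $R$.
- **(A2)** $d\to\infty$, $k\to\infty$ and $k^{-2/d}\to\theta\in(0,1]$.
- **(A3)** $n/(kd\log^2n)\to\infty$.

A *codebook* is a list $C=(c_1,\dots,c_k)$ of points of $\mathbb R^d$. Let $J_C(x)$ be the index of the point nearest to $x$, with ties going to the smallest index. The distortion is $\mathcal D(C)=\mathbb E\min_j\|X-c_j\|^2$, and its minimum is $\mathcal D_k^*(X)$. The empirical distortion is the corresponding sample average. Table 1 collects the notation.

| Symbol | Meaning |
|---|---|
| $n,\ k,\ m$ | Numbers of data points, centroids and classes |
| $d,\ p,\ N$ | Ambient dimension, signal dimension, and $d-p$ |
| $Y,\ f$ | The projection $\Pi X$ and its density |
| $a_j,\ b_j$ | Components of $c_j$ in $U$ and $U^\perp$ |
| $G_\theta$ | $G*\mathcal N(0,(1-\theta)\sigma^2I_p)$ |
| $\varphi_\theta$ | Density of $\mathcal N(0,\theta I_p)$ |
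| $s(c,x)$ | The score $\langle c,x\rangle-\lVert c\rVert^2/2$ |

Table 1: Notation.

### 4.2 The algorithm

Algorithm 1 is KASP with affinities computed from principal coordinates. The k-means step is run in the full space, before any projection.

**Algorithm 1** KASP with principal coordinates $(X_1,\dots,X_n,k,m,p)$

1. Compute centroids $\hat c_1,\dots,\hat c_k\in\mathbb R^d$ by k-means. Let $J(i)$ be the index of the centroid nearest to $X_i$.
2. Let $\hat\Pi$ project on the top $p$ eigenvectors of the sample covariance $\hat\Sigma$. Cluster the points $\hat\Pi\hat c_j$, with equal weights, as in Section 2. Call the labels $z_1,\dots,z_k$.
3. Label each $X_i$ by one of two rules.
   - *Lookup:* use $z_{J(i)}$.
   - *Vote:* use the $l$ that maximizes $\sum_{j:z_j=l}\exp\big(-\|\hat\Pi(X_i-\hat c_j)\|^2/2\hat\sigma^2\big)$, where $\hat\sigma^2=\operatorname{tr}\hat\Sigma/d$.

The *mis-clustering rate* $\rho$ is the fraction of points whose label differs from the one given by exact spectral clustering of $S_1,\dots,S_n$, minimized over permutations of the labels.

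## 5 Analysis of k-means

In this section we study codebooks for the law of $X$. In all proofs we rescale so that $\sigma=1$. We write $X=(Y,g)$, where $g\sim\mathcal N(0,I_N)$ is the component in $U^\perp$ and is independent of $(S,Y)$. Then

$$\Gamma(C):=\frac{N-\mathcal D(C)}2=\mathbb E\max_j\Big\{s(b_j,g)-\tfrac12\|Y-a_j\|^2\Big\}. \tag{2}$$

### 5.1 From the maximum to the soft maximum

Given $Y$, the signal parts enter (2) only as offsets. The following lemma describes the effect of offsets. It is proved in the Appendix.

**Lemma 1.** *Assume (A2), with $p$ fixed. There are numbers $V=V_{N,k}$ with the following properties.*

*(a) For each fixed $B$, uniformly over $b_1,\dots,b_k\in\mathbb R^N$ and $w_1,\dots,w_k\in[-B,B]$,*

$$\mathbb E\max_j\{s(b_j,g)-\theta w_j\}\le V+\theta\log\Big(\frac1k\sum_je^{-w_j}\Big)+o(1).$$

*(b) There is a law on $\mathbb R^N$, depending only on $N$ and $k$, for which the following holds. Draw the $b_j$ from this law, and let the $w_j$ be copies of a fixed random variable $w\ge0$ with $\mathbb Ew^2<\infty$, all independent of each other and of $g$. Then*

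$$\mathbb E\max_j\{s(b_j,g)-\theta w_j\}\ge V+\theta\log\mathbb Ee^{-w}-o(1).$$

The value of $V$ will cancel. It matters only that the same number appears in both parts.

### 5.2 The deconvolution theorem

Let $P_C$ be the joint law of $(J_C(X),Y)$. Let $Q_C$ be the law of a pair $(J,Y')$ in which $J$ is uniform on $\{1,\dots,k\}$ and, given $J$, $Y'\sim\mathcal N(a_J,\theta\sigma^2I_p)$.

**Theorem 2.** *Assume (A1) and (A2). Then, uniformly over all codebooks $C$ of size $k$,*

$$d_{\rm TV}(P_C,Q_C)\le\frac12\sqrt{\frac{\mathcal D(C)-\mathcal D_k^*(X)}{\theta\sigma^2}}+o(1). \tag{3}$$

*Moreover, with $I(S;X)$ the mutual information in nats,*

$$\mathcal D_k^*(X)=\mathcal D_k^*(\sigma\xi)+2\theta\sigma^2I(S;X)+o(1). \tag{4}$$

*Proof.* Put $\Gamma^*=\max_C\Gamma(C)$ and $\Gamma_0=\frac p2\log(2\pi\theta)+\int f\log f$. By (A1), $|\log f(y)|=O(1+\|y\|^2)$, so $\Gamma_0$ is finite.

*Lower bound on $\Gamma^*$.* Draw the $b_j$ as in Lemma 1(b), and draw the $a_j$ independently from $G_\theta$. Since $G_\theta*\mathcal N(0,\theta I)$ has density $f$, the offset $w=\|y-a_1\|^2/2\theta$ satisfies $\mathbb Ee^{-w}=(2\pi\theta)^{p/2}f(y)$. Hence, for each fixed $y$,

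$$\liminf\Big(\mathbb E\max_j\{s(b_j,g)-\tfrac12\|y-a_j\|^2\}-V\Big)\ge\theta\log\big((2\pi\theta)^{p/2}f(y)\big).$$

We have $\frac12\|y-a\|^2\le\|y\|^2+\|a\|^2$. By Lemma 1(b) with $w=\|a_1\|^2/\theta$, the quantity in parentheses on the left is therefore at least $-\|y\|^2-O(1)$, uniformly in $y$. Fatou's lemma gives

$$\Gamma^*\ge V+\theta\Gamma_0-o(1). \tag{5}$$

*Upper bound with a test function.* Fix a codebook $C$ and a measurable function $\psi(j,y)$ with values in $[0,4]$. The maximum in (2) is attained at $j=J_C(X)$, so

$$\Gamma(C)+\theta\,\mathbb E_{P_C}\psi\le\mathbb E\max_j\Big\{s(b_j,g)-\tfrac12\|Y-a_j\|^2+\theta\psi(j,Y)\Big\}.$$

Fix $B\ge4$ and condition on $Y=y$. We apply Lemma 1(a) with

$$w_j=\min\big\{\|y-a_j\|^2/2\theta-\psi(j,y),\ B\big\},$$

noting that the truncation can only increase the maximum. Set

$$q(y)=\frac1k\sum_j\varphi_\theta(y-a_j)e^{\psi(j,y)},\qquad \zeta^2=(2\pi\theta)^{-p/2}e^{-B}.$$

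The lemma is uniform in the offsets, so we may integrate over $y$. This gives

$$\Gamma(C)+\theta\,\mathbb E_{P_C}\psi\le V+\theta\Gamma_0+\theta\int f\log\frac{q+\zeta^2}{f}+o(1).$$

By Jensen's inequality,

$$\int f\log\frac{q+\zeta^2}{f}\le\log\int\frac{f\,(q+\zeta^2)}{f+\zeta}+\int f\log\Big(1+\frac\zeta f\Big)\le\log\Big(\int q+\zeta\Big)+\int f\log\Big(1+\frac\zeta f\Big).$$

Here $\int q=\mathbb E_{Q_C}e^\psi\ge1$, and the last integral tends to zero with $\zeta$ by dominated convergence. Since $B$ is arbitrary, we obtain, uniformly in $C$ and $\psi$,

$$\Gamma(C)+\theta\,\mathbb E_{P_C}\psi\le V+\theta\Gamma_0+\theta\log\mathbb E_{Q_C}e^\psi+o(1). \tag{6}$$

*Conclusion.* Taking $\psi=0$ in (6) and using (5) gives $\Gamma^*=V+\theta\Gamma_0+o(1)$. The same formula holds when $S=0$, with the same $V$. The differential entropies of $Y$ and $\Pi\xi$ differ by $I(S;X)$, so subtraction gives (4).

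Now let $\Delta=\mathcal D(C)-\mathcal D_k^*(X)=2(\Gamma^*-\Gamma(C))$. Take $\psi=t\mathbb I_A$ for an event $A$ and $0<t\le4$. Hoeffding's lemma gives $\log\mathbb E_{Q_C}e^\psi\le tQ_C(A)+t^2/8$. By (5) and (6),

$$P_C(A)-Q_C(A)\le\frac t8+\frac{\Delta}{2\theta t}+\frac{e_0}t,$$

where $0<e_0=o(1)$ does not depend on $C$, $A$ or $t$. If $\Delta\ge4\theta$, then (3) is trivial. Otherwise take $t=\max\{2\sqrt{\Delta/\theta},\sqrt{e_0}\}$. □

**Corollary 3.** *Assume (A1), (A2) and $\mathcal D(C)\le\mathcal D_k^*(X)+o(1)$. Let $A\sim G_\theta$ and $Z\sim\mathcal N(0,I_p)$ be independent, and write $J=J_C(X)$. Then:*

1. *$\frac1k\sum_j\delta_{a_j}\to G_\theta$ weakly;*
2. *$\sum_j|\mathbb P(J=j)-1/k|\to0$;*
3. *$(a_J,Y)$ converges in law to $(A,\,A+\sigma\sqrt\theta Z)$.*

*Proof.* By (3), $d_{\rm TV}(P_C,Q_C)\to0$. The first marginals give statement 2. The second marginals show that $(\frac1k\sum_j\delta_{a_j})*\mathcal N(0,\theta I)$ converges to $G*\mathcal N(0,I)$. Dividing characteristic functions and applying Lévy's continuity theorem gives statement 1. Statement 3 then holds under $Q_C$, and hence under $P_C$. □

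**Remarks.** i) When $\theta=1$, the limit in statement 3 is the law of $(S,Y)$. Also, $a_J$ and $S$ are conditionally independent given $Y$, because $J$ is a function of $(Y,g)$. In this sense $a_J$ is an independent posterior draw of the signal. ii) For $\theta<1$ we have $G_\theta\ne G$. Within the range (A2), exact deconvolution therefore occurs if and only if $\log k=o(d)$. iii) The noise coordinates are essential. If they are removed before quantization, optimal centroids have limiting density proportional to $f^{p/(p+2)}$ [7].

## 6 Analysis of KASP

We first transfer Corollary 3 to samples. We then show that spectral clustering is continuous under weak convergence, and combine the two results.

### 6.1 Centroids computed from a sample

Let $r_j$ be the number of sample points assigned to $\hat c_j$, and let $Y_i=\Pi X_i$.

**Theorem 4.** *Assume that: 1) (A1)–(A3) hold, and 2) the empirical distortion of $\hat C=(\hat c_1,\dots,\hat c_k)$ exceeds its minimum by $o_p(1)$. Then, in probability:*

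1. *$\frac1k\sum_j\delta_{\Pi\hat c_j}\to G_\theta$ weakly;*
2. *$\sum_j|r_j/n-1/k|\to0$;*
3. *the empirical law of the pairs $(\Pi\hat c_{J(i)},Y_i)$ converges weakly to the law of $(A,A+\sigma\sqrt\theta Z)$.*

*In addition, all but $o_p(k)$ of the centroids have norm $O(\sqrt{\log n})$.*

*Proof.* Write $M_C(x)=\max_js(c_j,x)$, so that $\min_j\|x-c_j\|^2=\|x\|^2-2M_C(x)$. Let $\mathbb E_n$ denote the sample average. By Gaussian concentration and Hoeffding's lemma, a 1-Lipschitz function of $X$ is subgaussian about its mean with variance proxy $1+R^2$.

*Removing long centroids.* Put $R_n=4(R+2\sqrt{\log n})$. For a set $T$ of sample indices, let $\bar X_T$ be the mean of the corresponding points. The inequality

$$\|\bar X_T\|\le\sqrt{d/|T|}+R_n/4$$

fails with probability at most $n^{-2|T|}$. With probability tending to one it therefore holds for all nonempty $T$, and we work on this event.

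Call $c$ *long* if $\|c\|>R_n$. For such a $c$ let $T=\{i:s(c,X_i)\ge0\}$. If $T$ is nonempty, then $\|\bar X_T\|\ge\|c\|/2>R_n/2$, and hence $|T|\,\|\bar X_T\|^2\le4d$. It follows that

$$|T|\le d,\qquad\sum_{i\in T}s(c,X_i)\le|T|\,\|\bar X_T\|^2/2\le2d. \tag{7}$$

Let $C'$ be obtained from $\hat C$ by replacing each long centroid with the origin. By (7), $\mathbb E_nM_{C'}\ge\mathbb E_nM_{\hat C}-2kd/n$.

*Near-optimality of $C'$.* For codebooks in the ball of radius $R_n$, the function $M_C$ is $R_n$-Lipschitz. Moving each centroid by at most $1/n$ within the ball changes $M_C(x)$ by at most $(\|x\|+R_n)/n$. A union bound over a net of size $(3nR_n)^{kd}$ gives

$$\sup_C|\mathbb E_nM_C-\mathbb EM_C|=O_p\big(R_n\sqrt{kd\log n/n}\big)=o_p(1).$$

Let $C^*$ minimize $\mathcal D$. Both $\|X\|$ and $\operatorname{dist}(X,C^*)$ are 1-Lipschitz in $X$ and have second moment $O(d)$. Their squares thus have variance $O(d)$, so $\mathbb E_nM_{C^*}=\mathbb EM_{C^*}+o_p(1)$. By assumption, $\mathbb E_nM_{\hat C}\ge\mathbb E_nM_{C^*}-o_p(1)$. Together these bounds give $\mathcal D(C')\le\mathcal D_k^*(X)+o_p(1)$. Passing to almost surely convergent subsequences, we see that Corollary 3 holds for $C'$ in probability.

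*From probabilities to frequencies.* Fix a Borel set $W\subset\mathbb R^p$. Consider the sets $\{x:\Pi x\in W,\ J_C(x)\in T\}$, over all codebooks $C$ and all $T\subset\{1,\dots,k\}$. On $n$ points, $J_C$ is determined by the signs of at most $nk^2/2$ linear forms in the $k(d+1)$ variables $(c_j,\|c_j\|^2)$. The shatter coefficient of the class is therefore at most $2^k(nk^2+1)^{k(d+1)}$.

By the Vapnik–Chervonenkis inequality [5, Chapter 12], frequencies and probabilities differ by $O_p(\sqrt{kd\log n/n})$ uniformly over the class. Taking $W=\mathbb R^p$ gives statement 2 for $C'$. For statement 3, take $T=\{j:\Pi c'_j\in W'\}$, and let $W'\times W$ range over a countable convergence-determining family of rectangles whose boundaries are null for the limit law.

*Returning to $\hat C$.* In $C'$, at most one replaced index has a nonempty cell. By statement 2, there are $o_p(k)$ replaced indices and their cells contain $o_p(n)$ points. Any other sample point has the same index under $\hat C$ and $C'$, unless it has a nonnegative score for some long centroid. By (7) there are at most $kd=o(n)$ such points. All the statements thus pass to $\hat C$. □

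### 6.2 Continuity of spectral clustering

The next lemma is a variant of known consistency results [22, 18], and its proof uses the operators of [18].

**Lemma 5.** *Let $\nu$ be regular and let $\nu_t\to\nu$ weakly. After permuting labels, the following holds for $\nu$-almost every $x$: if $x_t\to x$, then $\kappa_{\nu_t}(x_t)=\kappa_\nu(x)$ for all large $t$.*

*Proof.* Write $K(x,y)=\langle\phi(x),\phi(y)\rangle$ with $\phi$ taking values in a Hilbert space. Since $K$ is bounded and continuous,

$$\Big\|\int\phi\,d(\nu_t-\nu)\Big\|^2=\iint K\,d(\nu_t-\nu)\,d(\nu_t-\nu)\to0.$$

Hence $d_{\nu_t}\to d_\nu$ uniformly. All degrees are at least $\tau$. The same computation with the kernel $K(x,y)^2/(d_\nu(x)d_\nu(y))$ then shows that $T_{\nu_t}\to T_\nu$ in Hilbert–Schmidt norm, where $T_\nu=\int(\phi\otimes\phi)/d_\nu\,d\nu$.

The nonzero eigenvalues of $T_\nu$ are those of (1), and an eigenvector $e$ corresponds to $v(x)=\langle e,\phi(x)\rangle/d_\nu(x)$. So the eigenvalues converge. Since $\lambda_2$ is simple, suitably signed and normalized second eigenfunctions converge uniformly. This proves the claim for the first split at every $x$ with $v(x)\ne0$.

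Both parts have positive mass, because $\int vd_\nu\,d\nu=0$. Since $\nu(v=0)=0$, the conditional laws on the two parts converge weakly. The same argument applies at each later step, where regularity ensures that the same part is eventually chosen. □

### 6.3 Performance analysis for KASP

Let $\eta_l(y)=\mathbb P(\kappa_G(S)=l\mid Y=y)$, which is continuous in $y$. The Bayes error is $\rho^*=1-\mathbb E\max_l\eta_l(Y)$.

**Theorem 6.** *Assume that: 1) the assumptions of Theorem 4 hold with $\log k=o(d)$, 2) $G$ is regular, and 3) the covariance of $G$ is nonsingular on $U$. Then Algorithm 1 satisfies, in probability,*

$$\rho_{\rm lookup}\to1-\mathbb E\sum_{l=1}^m\eta_l(Y)^2\le2\rho^*,\qquad\qquad\rho_{\rm vote}\to\rho^*.$$

*Every method based on $X_1,\dots,X_n$ has $\rho\ge\rho^*-o_p(1)$, even if it is given $G$, $U$ and $\sigma$.*

The first limit has the same form as the nearest-neighbor error of Cover and Hart [3], although no labeled data are used here.

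*Proof.* The empirical law of the $S_i$ converges to $G$. By Lemma 5 and the extended continuous mapping theorem, exact spectral clustering of the $S_i$ agrees with $\kappa_G(S_i)$ on all but $o_p(n)$ points. We may therefore use the labels $\kappa_G(S_i)$ as the reference.

Given $X_1,\dots,X_n$, these labels are independent with distributions $\eta(Y_i)$. Consider any method with outputs $\hat z_i$. The fraction of points with output $l$ and reference label $l'$ equals

$$\frac1n\sum_i\mathbb I\{\hat z_i=l\}\,\eta_{l'}(Y_i)+o_p(1). \tag{8}$$

Under each permutation the fraction of correct labels is thus at most $\frac1n\sum_i\max_l\eta_l(Y_i)+o_p(1)$. This proves the lower bound.

*The projection.* The covariance of $X$ is $\Sigma=I+\operatorname{Cov}(S)$, and $\|\hat\Sigma-\Sigma\|=O_p(\sqrt{d/n})$ [21, Section 4.7]. In particular $\hat\sigma\to1$. By the Davis–Kahan theorem [4], there is an isometry $O$ from the range of $\hat\Pi$ onto $U$ with $\|O\hat\Pi-\Pi\|=O_p(\sqrt{d/n})$.

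Put $a'_j=O\hat\Pi\hat c_j$. Then $a'_j-\Pi\hat c_j=o_p(1)$ uniformly over the centroids of norm $O(\sqrt{\log n})$. The other centroids number $o_p(k)$ and hold $o_p(n)$ points. Hence statements 1 and 3 of Theorem 4 hold for the $a'_j$, with $\theta=1$. Affinities depend only on distances, so $z_j=\kappa_{\hat\nu}(a'_j)$, where $\hat\nu=\frac1k\sum_j\delta_{a'_j}\to G$.

*Lookup.* By Lemma 5 and statement 3, after a permutation of labels, the empirical law of $(z_{J(i)},Y_i)$ converges to the law of $(\kappa_G(S),Y)$. So (8) converges to $\mathbb E[\eta_l(Y)\eta_{l'}(Y)]$. By the Cauchy–Schwarz inequality the identity permutation is optimal for this matrix, which gives the stated limit. The bound by $2\rho^*$ follows from

$$1-\sum_l\eta_l^2\le1-\max_l\eta_l^2\le2\big(1-\max_l\eta_l\big).$$

*Vote.* By Lemma 5, the measure $\frac1k\sum_{j:z_j=l}\delta_{a'_j}$ converges weakly to the restriction of $G$ to $\{\kappa_G=l\}$. Therefore

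$$\frac1k\sum_{j:z_j=l}\exp\big(-\|y-a'_j\|^2/2\hat\sigma^2\big)\to(2\pi)^{p/2}f(y)\eta_l(y),$$

and by equicontinuity the convergence is uniform on compact sets. The vote evaluates these sums at $y=O\hat\Pi X_i$. Since $O\hat\Pi-\Pi$ has rank at most $p$,

$$\mathbb E_n\|(O\hat\Pi-\Pi)X\|^2\le p\,\|O\hat\Pi-\Pi\|^2\,\|\mathbb E_nXX^T\|=o_p(1).$$

The density $f$ is bounded below on compact sets. Hence $\eta_{\hat z_i}(Y_i)\ge\max_l\eta_l(Y_i)-o_p(1)$ for all but $o_p(n)$ points, and (8) gives $\rho_{\rm vote}\to\rho^*$. □

**Remarks.** i) Data reduction changes the target of spectral clustering. By Lemma 5, clustering all $n$ projected observations recovers the partition of $G*\mathcal N(0,\sigma^2I)$, when that law is regular. This law may show no sign of the clusters. For example, it is log-concave if $G$ is uniform on two opposite sides of a rectangle that are at most $2\sigma$ apart. Clustering the centroids recovers the partition of $G$. ii) The projection in step 2 keeps the noise parts of the centroids out of the affinities, and $\tau$ controls the $o(k)$ centroids about which weak convergence says nothing. We have not analyzed the algorithm without these two devices.

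## 7 Conclusion

We have shown that, for a bounded low-dimensional signal in high-dimensional Gaussian noise, optimal k-means removes a fraction $k^{-2/d}$ of the noise variance from the distribution of its centroids. With subexponentially many centroids it recovers the signal distribution and assigns points by posterior sampling. Under the conditions of Theorem 6, approximate spectral clustering is then within a factor two of the Bayes error, and attains it after a vote. These results suggest an explanation for the balanced cells and the gains in accuracy reported in [24], although those experiments do not in general meet our sample-size condition.

Three questions remain open. The first is the rate of convergence. The second is whether similar results hold for anisotropic or non-Gaussian noise. The third is whether a local algorithm such as Lloyd's reaches the additive accuracy that (3) calls for.

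## 8 Appendix

We prove Lemma 1 in three steps. The first shows that rare Gaussian half-spaces cannot cover much more than independent events would. The second transfers this to spherical caps. The third integrates over the level of the maximum.

### 8.1 Rare Gaussian half-spaces

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. We use two facts from [15].

*The product inequality* [15, Lemma 4.1]. Let $(Z_i)$ be a centered Gaussian vector with unit variances, possibly singular. Let $f_i\ge0$ be bounded and log-concave, with $\mathbb Ef_i(Z_i)>0$ and $\mathbb EZ_if_i(Z_i)=0$. Then $\mathbb E\prod_if_i(Z_i)\ge\prod_i\mathbb Ef_i(Z_i)$. This is a case of a theorem of Milman, Nakamura and Tsuji, and [15] also proves it directly.

*Centered factors* [15, Lemma 5.2 and Proposition 5.3]. Let $\beta=\Phi'/\Phi$. The map $x\mapsto x+\beta(x)$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$. The formula

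$$\mathcal F(x+\beta(x))=\log\Phi(x)+\beta(x)^2/2$$

defines an increasing bijection $\mathcal F:(0,\infty)\to(-\infty,0)$, and $\mathcal F'(x+\beta(x))=\beta(x)$. For $t>0$, the function $z\mapsto e^{\mathcal F'(t)z}\,\mathbb I\{z\le t\}$ has Gaussian first moment zero and Gaussian integral $e^{\mathcal F(t)}$.

The next proof is the tilting argument of [15], applied to unequal thresholds.

**Lemma 7.** *There is a function $\gamma(T)$, tending to zero as $T\to\infty$, with the following property. For a standard Gaussian vector $g$, finitely many unit vectors $e_i$, and thresholds $t_i\ge T>0$,*

$$\mathbb P(\langle g,e_i\rangle\le t_i\text{ for all }i)\ge\exp\Big(-(1+\gamma(T))\sum_i\bar\Phi(t_i)\Big).$$

*Proof.* Consider

$$\Theta(v)=\sum_i\mathcal F(t_i+\langle e_i,v\rangle)-\|v\|^2/2$$

on the open set where all arguments of $\mathcal F$ are positive. It tends to $-\infty$ at the boundary and at infinity, so it has a maximizer $v$. With $t_i'=t_i+\langle e_i,v\rangle$, stationarity reads $v=\sum_i\mathcal F'(t_i')e_i$. The product inequality, applied to the centered factors at $t_i'$, gives

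$$e^{\sum_i\mathcal F(t'_i)}\le\mathbb E\big[e^{\langle v,g\rangle}\mathbb I\{\langle g,e_i\rangle\le t'_i\ \forall i\}\big]=e^{\|v\|^2/2}\,\mathbb P(\langle g,e_i\rangle\le t_i\ \forall i).$$

The logarithm of the probability is thus at least $\Theta(v)\ge\Theta(0)=\sum_i\mathcal F(t_i)$.

Finally, let $t=x+\beta(x)\to\infty$. Then $x\beta(x)\to0$, so $\bar\Phi(x)\sim\bar\Phi(t)$. Hence $\mathcal F(t)\ge\log\Phi(x)=-(1+o(1))\bar\Phi(t)$. □

### 8.2 Spherical caps

Let $\omega$ be uniform on the unit sphere of $\mathbb R^N$. Put $\Psi(x)=\mathbb P(\omega_1>x)$ and $H=-\Psi'/\Psi$. The density of $\omega_1$ is $c_N(1-x^2)^{(N-3)/2}$ with $c_N\asymp\sqrt N$. It is log-concave, so $H$ is increasing. For $0<x<1$,

$$\Psi(x)\le\frac{c_N(1-x^2)^{(N-1)/2}}{(N-1)x}\le\Big(1+\frac1{(N-1)x^2}\Big)\Psi(x), \tag{9}$$

as one sees by differentiating the middle term and integrating from $x$ to $1$. Consequently

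$$\frac{(N-1)x}{1-x^2}\le H(x)\le\frac{(N-1)x+1/x}{1-x^2}. \tag{10}$$

**Lemma 8.** *Let $N\to\infty$, $\alpha\sqrt N\to\infty$ and $\limsup\alpha<1$. Consider finitely many caps $\{\langle\omega,e_j\rangle>\alpha_j\}$, with unit vectors $e_j$ and $\max_j|\alpha_j/\alpha-1|\to0$. Suppose that $\lambda=\sum_j\Psi(\alpha_j)$ is at most a constant $\Lambda$. Then the union of the caps has measure at most $1-e^{-\lambda}+o(1)$.*

*Proof.* Fix $L>0$ and let $\varsigma=L/(\alpha\sqrt N)$, which tends to zero. Draw $\omega_0$ uniformly from the sphere. Given $\omega_0$, draw a standard Gaussian vector $g_0$ in $\omega_0^\perp$, and put

$$W=\omega_0+\varsigma g_0/\sqrt N.$$

The law of $W$ is rotation invariant, so $\omega=W/\|W\|$ is uniform and independent of $\|W\|$. Also $\|W\|^2=1+\varsigma^2\chi/N$, where $\chi$ is chi-squared with $N-1$ degrees of freedom.

Let $w_0^2=1+\varsigma^2(1-N^{-1/4})$, and let $E_j$ be the event $\langle W,e_j\rangle>\alpha_jw_0$. With probability $1-o(1)$ we have $\|W\|\ge w_0$. In that case, if no $E_j$ occurs, then $\omega$ lies in no cap.

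We first bound $\mathbb P(E_j)$. By (10), $H(\alpha_j)\alpha_j\varsigma^2=O(L^2)$. Since $H$ is increasing and $(1-w_0/\|W\|)_+\le(\|W\|^2-w_0^2)_+$,

$$\mathbb P(E_j)=\mathbb E\,\Psi\Big(\frac{\alpha_jw_0}{\|W\|}\Big)\le\Psi(\alpha_j)\,\mathbb E\exp\Big(O(L^2)\big(\chi/N-1+N^{-1/4}\big)_+\Big)=(1+o(1))\Psi(\alpha_j).$$

Call $\omega_0$ *good* if $\langle\omega_0,e_j\rangle\le\alpha_j(1+\varsigma^2/8)$ for all $j$. By (10), for large $N$ it fails to be good with probability at most

$$\sum_j\Psi(\alpha_j)e^{-H(\alpha_j)\alpha_j\varsigma^2/8}\le\Lambda e^{-L^2/9}.$$

For large $N$ we have $w_0\ge1+\varsigma^2/4$. Given a good $\omega_0$, the event $E_j$ says that $\langle g_0,e_j\rangle$, which has variance at most one, exceeds

$$\frac{\sqrt N}{\varsigma}\big(\alpha_jw_0-\langle\omega_0,e_j\rangle\big)\ge\frac{\sqrt N\alpha_j\varsigma}8\ge\frac L9.$$

Apply Lemma 7 conditionally on $\omega_0$, with $\gamma=\gamma(L/9)$, and then use Jensen's inequality:

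$$\mathbb P(\text{no }E_j)\ge\mathbb E\exp\Big(-(1+\gamma)\sum_j\mathbb P(E_j\mid\omega_0)\Big)-\Lambda e^{-L^2/9}\ge e^{-(1+\gamma)(1+o(1))\lambda}-\Lambda e^{-L^2/9}.$$

Let $N\to\infty$ and then $L\to\infty$. □

### 8.3 Proof of Lemma 1

**Setup.** Put

$$\ell=\log k,\qquad\alpha^2=1-k^{-2/N},\qquad t_0=\alpha\sqrt N,\qquad\epsilon=\ell^{-1/4},\qquad u_\pm=(1\pm\epsilon)t_0^2/2.$$

By (A2), $\ell=O(N)$, $1-\alpha^2\to\theta$ and $t_0^2\asymp\ell$. Below, $c>0$ denotes a constant that does not change along the sequence.

Call $r$ *typical* if $|r/\sqrt N-1|\le\epsilon/10$. The norm $\|g\|$ is atypical with probability at most $2e^{-c\sqrt N}$. Let $\mathcal I=[t_0e^{-4\sqrt\epsilon},\,t_0e^{4\sqrt\epsilon}]$. For $\|b\|=t$ and $u>0$, define

$$\pi(t,r,u)=\mathbb P\big(s(b,g)>u\ \big|\ \|g\|=r\big)=\Psi\Big(\frac{u+t^2/2}{tr}\Big),$$

with $\pi=0$ if $t=0$. This is also the probability that $s(b,g)>u$ when $g$ is fixed with norm $r$ and the direction of $b$ is uniform.

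For any fixed $B$, the following hold far enough along the sequence, uniformly over typical $r$.

- **(F1)** $\pi(t,r,u+u')\le e^{-u'/3}\pi(t,r,u)$ for all $t$ and all $u,u'>0$.
- **(F2)** $k\pi(t,r,u_+-B)\le e^{-c\epsilon\ell}$ for all $t$, and $k\pi(t,r,u_--B)\le e^{-c\epsilon\ell}$ for $t\notin\mathcal I$. Also $k\pi(t_0,r,u_-+B)\ge e^{c\epsilon\ell}$.
- **(F3)** Uniformly for $t\in\mathcal I$ and $u\in[u_--B,u_++B]$, the argument of $\Psi$ is $(1+o(1))\alpha$, and $-\partial_u\log\pi=(1+o(1))/\theta$.

To check these, let $x$ be the argument of $\Psi$, so that $-\partial_u\log\pi=H(x)/(tr)$ wherever $\pi>0$. Since $x\ge t/2r$, (10) bounds this below by $(N-1)/2r^2\ge1/3$. This gives (F1).

Next write $u=(1+a)t_0^2/2$ and $t=t_0e^y$. Then

$$x=\alpha\cdot\frac{\sqrt N}r\cdot\frac{(1+a)e^{-y}+e^y}2.$$

Together with (10), this gives (F3). The last factor is at least $\sqrt{1+a}$. It is at least $(1+a)\cosh y$ when $a\le0$, and it equals $1+a/2$ when $y=0$. Since $B/t_0^2=o(\epsilon)$, we get $x\ge\alpha(1+\epsilon/4)$ in the first two cases of (F2), and $x\le\alpha(1-\epsilon/4)$ in the third. By (9), $\log(k\Psi(\alpha))=O(\log\ell)$. By (10), $\alpha H\asymp\ell$ on the interval $\alpha[1-\epsilon/4,1+\epsilon/4]$. Since $\epsilon\ell\gg\log\ell$, (F2) follows.

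**Definition of $V$.** Let $\mathcal M$ be the set of probability measures on $\mathcal I$ that give mass at least $1/\ell$ to $t_0$. For $\mu\in\mathcal M$ and $a>0$, put

$$\lambda_\mu(r,u)=k\int\pi(t,r,u)\,\mu(dt),$$

$$\mathcal V(a,\mu)=u_-+\mathbb E\Big[\mathbb I\{\|g\|\text{ typical}\}\int_{u_-}^{u_+}\big(1-e^{-a\lambda_\mu(\|g\|,u)}\big)\,du\Big].$$

We define $V=\sup_{\mu\in\mathcal M}\mathcal V(1,\mu)$.

Let $a$ range over a compact subset of $(0,\infty)$. By (F3), $a\lambda_\mu(r,u)$ lies between the two values $\lambda_\mu(r,u-\theta\log a\pm o(1))$. By (F2), $1-e^{-\lambda_\mu}$ is $1-o(1)$ within any bounded distance of $u_-$, and $o(1)$ within any bounded distance of $u_+$. Shifting the variable of integration gives, uniformly in $a$ and $\mu$,

$$\mathcal V(a,\mu)=\mathcal V(1,\mu)+\theta\log a+o(1). \tag{11}$$

**Part (a).** Let $M=\max_j\{s(b_j,g)-\theta w_j\}$. We use the bound $\mathbb EM\le u_-+\mathbb E(M-u_-)_+$. Since $M\le\|g\|^2/2+B$, atypical values of $\|g\|$ contribute $o(1)$.

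For typical $r$ we must bound $\int_{u_-}^\infty\mathbb P(M>u\mid\|g\|=r)\,du$. By (F1), (F2) and the union bound, levels above $u_+$ contribute $o(1)$. So do all indices with $\|b_j\|\notin\mathcal I$. At a level $u\in[u_-,u_+]$, the remaining indices define caps with thresholds $(1+o(1))\alpha$ and total measure

$$\lambda(u)=\sum_{j:\|b_j\|\in\mathcal I}\pi(\|b_j\|,r,u+\theta w_j).$$

Fix $\Lambda>1$. The measure of the union of these caps exceeds $1-e^{-\lambda(u)}$ by at most:

- $\lambda(u)$, where $\lambda(u)<1/\Lambda$;
- $1/\lambda(u)$, where $\lambda(u)>\Lambda$;
- $o(1)$ elsewhere, by Lemma 8.

The last bound is uniform, because Lemma 8 holds along every sequence of families of caps. By (F1), each of the first two errors integrates to at most $3/\Lambda$, and the third range has length at most $6\log\Lambda$. Since $\Lambda$ is arbitrary, the integrated error is $o(1)$.

Let $a=\frac1k\sum_je^{-w_j}$, which lies in $[e^{-B},e^B]$. By (F3), $\lambda(u)\le\int\pi(t,r,u)\,\mu_0(dt)$, where

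$$\mu_0=(1+o(1))\sum_{j:\|b_j\|\in\mathcal I}e^{-w_j}\delta_{\|b_j\|}$$

does not depend on $r$ or $u$ and has mass at most $(1+o(1))ak$. By adding mass at $t_0$, we find $\mu\in\mathcal M$ and $a'=(1+o(1))a$ with $\mu_0\le a'k\mu$. Then $\lambda(u)\le a'\lambda_\mu(r,u)$, and (11) gives

$$\mathbb EM\le\mathcal V(a',\mu)+o(1)\le V+\theta\log a+o(1).$$

**Part (b).** Choose $\mu\in\mathcal M$ with $\mathcal V(1,\mu)\ge V-1/\ell$. Let each $b_j$ have a uniform direction and an independent norm drawn from $\mu$, and define $M$ as above. Fix $B$ large enough that $a=\mathbb E[e^{-w}\mathbb I\{w\le B\}]$ is positive.

Given $g$, the $k$ terms in $M$ are independent. For typical $r=\|g\|$ and $u\in[u_-,u_+]$, (F3) gives

$$\mathbb P(M\le u\mid g)\le\exp\big(-k\,\mathbb E\,\pi(\|b_1\|,r,u+\theta w)\big)\le e^{-a'\lambda_\mu(r,u)},$$

where $a'=(1-o(1))a$. By (11),

$$\mathbb E\max\{M,u_-\}\ge\mathcal V(a',\mu)\ge V+\theta\log a-o(1).$$

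It remains to bound the lower tail. By (F2),

$$\mathbb P(M<u_-)\le\exp(-a'e^{c\epsilon\ell}/\ell)+2e^{-c\sqrt N}=o(\ell^{-2}).$$

Also $u_--M\le u_--s(b_1,g)+\theta w_1$, and the right side has $L^2$ norm $O(\ell)$. The Cauchy–Schwarz inequality gives $\mathbb E(u_--M)_+=o(1)$. Hence $\mathbb EM\ge V+\theta\log a-o(1)$, and letting $B\to\infty$ completes the proof. □
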